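\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Exact Phase Transitions of Model RB\\ with Slower-Growing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model RB is a random constraint satisfaction problem with $n$ variables, domain size $n^{\alpha}$, and constraints of fixed length $k\ge2$ and fixed tightness $p\in(0,1)$. Liu, Xu and Zhou proved that its satisfiability threshold equals the first moment bound if $\alpha>\frac1{2k-1}$ and $k\ge\frac{\tau\ln\tau}{\tau-1}$, where $\tau=\frac1{1-p}$. In this paper, we give a short and elementary proof of their theorem under the same assumptions. The second moment is cut into two parts, one bounded by the binomial theorem and the other by a geometric series. A brief additional argument shows that, for $\alpha>\frac1{2k-1}$, the condition linking $k$ and $p$ can be dropped.
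\end{abstract}

\section{Introduction}

A random constraint satisfaction problem (CSP) is unlikely to have a solution once its expected number of solutions is small. For random $k$-SAT with fixed $k$, this first moment bound misses the true threshold. When the domain size or the constraint length grows with the number of variables, it can be exact \cite{FSX,FW,XL}. A basic example is Model RB, introduced by Xu and Li \cite{XL} and since used as a source of hard instances \cite{XL2}. For domain size $n^\alpha$ and constraint length $k$, Xu and Li located its threshold when $\alpha>\frac1k$, under an upper bound on the tightness of the constraints. Liu, Xu and Zhou \cite{LXZ} extended the result to $\alpha>\frac1{2k-1}$, under a weaker bound on the tightness.

Both papers use the second moment method, which leads to a sum over the number of variables on which two assignments agree. The estimate of this sum in \cite{LXZ}, the only proof of the extended theorem that we know of, takes ten lemmas and five ranges of summation. It interpolates the summand by the Gamma function, determines the sign of the derivative from sharp bounds on harmonic numbers, and evaluates one term by Stirling's formula and a second order expansion. The case $\alpha>\frac1k$ is treated separately, by reference to the analysis in \cite{XL}.

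In this paper, we prove the theorem of \cite{LXZ} with a single cut, and for all $\alpha>\frac1{2k-1}$ at once. On both sides of the cut we apply Bernoulli's inequality $y^x\le1+xy$ for $0\le x\le1$. Below the cut it gives a sum that the binomial theorem evaluates. Above the cut it gives a geometric series whose ratio tends to zero. We need neither asymptotic expansions nor any knowledge of where the summand increases or decreases.

\section{Background and Motivations}

Model RB has four constant parameters: an integer $k\ge2$ and real numbers $\alpha>0$, $r>0$ and $p\in(0,1)$. There are $n$ variables, each with a domain of $d=n^\alpha$ values. An instance has $t=rn\ln d$ independent constraints, each drawn in two steps.\footnote{As in \cite{LXZ,XL}, we treat $d$, $t$ and $pd^k$ as integers. Rounding them down replaces $r$ and $p$ by values that converge to them from below, and the explicit bounds of Sections 4 and 5 apply with these values.}

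\medskip
\emph{Step 1.} Choose a uniformly random set of $k$ variables, the \emph{scope} of the constraint.

\emph{Step 2.} Among the $d^k$ tuples of values on the scope, forbid a uniformly random set of exactly $pd^k$ tuples.
\medskip

A \emph{solution} is an assignment of values to the variables that uses no forbidden tuple. We write $X$ for the number of solutions, and throughout the paper
\[
\tau=\frac1{1-p},\qquad \zeta(z)=\frac{z\ln z}{z-1}\quad(z>1).
\]
In this notation, the result of Xu and Li for the parameter $r$ reads as follows.

\begin{theorem}[\cite{XL}]
If $k\alpha>1$ and $k\ge\tau$, then $\Pr[X>0]$ tends to $1$ for $r<1/\ln\tau$ and to $0$ for $r>1/\ln\tau$.
\end{theorem}

We do not use this theorem, but its proof shows where the difficulty lies. Two random assignments agree on about a fraction $1/d$ of the variables. For $\frac1k<\alpha<1$, Xu and Li cut the second moment at a fraction between $1/d$ and $n^{-1/k}$. Below that cut, any two assignments are almost uncorrelated. For $\alpha\le\frac1k$ there is no such cut, and this is the case for which the finer analysis of \cite{LXZ} was developed.

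We return to the idea of one cut, and place it between $1/d$ and $n^{-1/(2k-1)}$. Individual correlations below it may now be large, but we show directly that their average is small.

\section{Main Results}

The following are Theorems 3.1 and 3.2 of Liu, Xu and Zhou. Our contribution is their proof.

\begin{theorem}[\cite{LXZ}]\label{thr}
Suppose that $(2k-1)\alpha>1$ and $k\ge\zeta(\tau)$, and put $r_{cr}=1/\ln\tau$. Then
\[
\lim_{n\to\infty}\Pr[X>0]=
\begin{cases}1&\text{if }r<r_{cr},\\ 0&\text{if }r>r_{cr}.\end{cases}
\]
\end{theorem}

\begin{theorem}[\cite{LXZ}]\label{thp}
Suppose that $(2k-1)\alpha>1$ and $k\ge\zeta(e^{1/r})$, and put $p_{cr}=1-e^{-1/r}$. Then
\[
\lim_{n\to\infty}\Pr[X>0]=
\begin{cases}1&\text{if }p<p_{cr},\\ 0&\text{if }p>p_{cr}.\end{cases}
\]
\end{theorem}

After proving them, we show that the hypothesis $(2k-1)\alpha>1$ alone suffices in both theorems (Claim \ref{extra}). The proof of the two theorems does not depend on that supplement.

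\section{Some Lemmas}

Put $\theta=r\ln\tau$, so that $\tau^t=d^{\theta n}$. A given assignment satisfies a random constraint with probability $1/\tau$, hence
\begin{equation}\label{first}
\E[X]=d^n\tau^{-t}=d^{(1-\theta)n}.
\end{equation}

For the rest of this section assume that $(2k-1)\alpha>1$ and $\theta<1$. Fix a constant $\beta$ with $\frac1{2k-1}<\beta<\min\{\alpha,1\}$. The cut $\eta$ and the two error terms are
\[
\eta=n^{-\beta},\qquad
\varepsilon=2k\tau r\sqrt{n\eta^{2k-1}}\,\ln d,\qquad
\rho=\frac{e}{\eta d}+e\tau d^{\theta-1}.
\]
Both $\varepsilon$ and $\rho$ tend to $0$, and we take $n$ so large that both are less than $1$. In particular, $d\ge\eta d>e$.

As in \cite{LXZ}, for $S=0,1,\dots,n$ we write $s=S/n$ and
\[
B(S)=\binom nS\Big(\frac1d\Big)^{S}\Big(1-\frac1d\Big)^{n-S},\qquad
f(s)=1+(\tau-1)\frac{s^k-d^{-k}}{1-d^{-k}},\qquad
W(S)=f(s)^t.
\]
We use Bernoulli's inequality in the form
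\begin{equation}\label{bern}
y^x\le1+xy\qquad(y>0,\ 0\le x\le1),
\end{equation}
which holds because $y^x\le(1-x)+xy$ by convexity in $x$.

The first lemma is the standard count of pairs of solutions from \cite{XL}.

\begin{lemma}\label{pairs}
We have $f(S/n)\ge0$ for all $S$, and
\[
\frac{\E[X^2]}{\E[X]^2}\le\sum_{S=0}^nB(S)W(S).
\]
\end{lemma}

\begin{proof}
There are $d^{2n}B(S)$ ordered pairs of assignments that agree on exactly $S$ variables. Such a pair agrees on the whole scope of a random constraint with probability $a=\binom Sk/\binom nk\le s^k$. So both assignments satisfy the constraint with probability
\[
a(1-p)+(1-a)(1-p)\frac{(1-p)d^k-1}{d^k-1}
=\tau^{-2}\Big(1+(\tau-1)\frac{a-d^{-k}}{1-d^{-k}}\Big)\le\tau^{-2}f(s).
\]
In particular $f(s)\ge0$. Raise this bound to the power $t$, sum over the pairs, and divide by $\E[X]^2=d^{2n}\tau^{-2t}$.
\end{proof}

Below the cut, we reduce the sum to the exponential moment familiar from Chernoff's bound.

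\begin{lemma}\label{small}
$\displaystyle\sum_{S\le n\eta}B(S)W(S)\le1+e\varepsilon$.
\end{lemma}

\begin{proof}
Let $\lambda=(n\eta)^{-1/2}\le1$. If $1/d<s\le\eta$, then
\[
\ln W(S)\le t\,(f(s)-1)\le2\tau t\,(s^k-d^{-k})
\le2k\tau t\,\eta^{k-1}\Big(s-\frac1d\Big)=\varepsilon\lambda\Big(S-\frac nd\Big),
\]
and \eqref{bern} with $x=\varepsilon$ gives
\[
W(S)\le1+\varepsilon e^{\lambda(S-n/d)}.
\]
This also holds if $s\le1/d$, since then $W(S)\le1$. The numbers $B(S)$ sum to $1$, and the binomial theorem and the inequality $e^\lambda\le1+\lambda+\lambda^2$ give
\[
\sum_{S=0}^nB(S)e^{\lambda(S-n/d)}
=e^{-\lambda n/d}\Big(1+\frac{e^\lambda-1}{d}\Big)^n
\le e^{\lambda^2n/d}=e^{1/(\eta d)}\le e.\qedhere
\]
\end{proof}

The next inequality appears in the proof of \cite[Lemma 4.8]{LXZ}, where it is obtained by counting the zeros of a derivative. We observe that it is a case of Jensen's inequality, because $\zeta(\tau)$ is the mean of a Poisson variable with parameter $\ln\tau$ conditioned to be positive.

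\begin{lemma}\label{jensen}
If $k\ge\zeta(\tau)$, then $1+(\tau-1)s^k\le\tau^s$ for $0<s\le1$.
\end{lemma}

\begin{proof}
The weights $w_j=\frac{(\ln\tau)^j}{(\tau-1)\,j!}$, $j\ge1$, satisfy $\sum_jw_j=1$ and $\sum_jjw_j=\zeta(\tau)$. Since $s^j$ is convex in $j$,
\[
\frac{\tau^s-1}{\tau-1}=\sum_{j\ge1}w_js^j\ge s^{\zeta(\tau)}\ge s^k.\qedhere
\]
\end{proof}

One bound now covers every term above the cut.

\begin{lemma}\label{large}
If $k\ge\zeta(\tau)$, then $B(S)W(S)\le\rho^S$ for all $S>n\eta$.
\end{lemma}

\begin{proof}
Let $x=\min\{\tau s,1\}$. Then
\[
f(s)\le1+(\tau-1)s^k\le\tau^{xs}.
\]
The first inequality holds because $s\le1$. The second is Lemma \ref{jensen} if $s>1/\tau$, and follows from $(\tau-1)s^k\le(\tau\ln\tau)s^2=xs\ln\tau$ if $s\le1/\tau$. Since $\tau^{st}=d^{\theta S}$, \eqref{bern} gives
\[
W(S)\le(d^{\theta x})^S\le(1+\tau s\,d^\theta)^S.
\]
Also $B(S)\le\binom nSd^{-S}\le\big(\frac{e}{sd}\big)^S$. As $s>\eta$, we conclude that
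\[
B(S)W(S)\le\Big(\frac e{sd}+e\tau d^{\theta-1}\Big)^S\le\rho^S.\qedhere
\]
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thr}]
If $r>r_{cr}$, then $\theta>1$, and $\Pr[X>0]\le\E[X]\to0$ by \eqref{first}. If $r<r_{cr}$, then $\theta<1$, and the Cauchy--Schwarz inequality and Lemmas \ref{pairs}, \ref{small} and \ref{large} give
\[
\Pr[X>0]\ge\frac{\E[X]^2}{\E[X^2]}\ge\Big(1+e\varepsilon+\frac\rho{1-\rho}\Big)^{-1}\longrightarrow1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thp}]
If $p>p_{cr}$, then $\theta>1$ and again $\E[X]\to0$. If $p<p_{cr}$, then $\tau<e^{1/r}$, that is, $r<1/\ln\tau$. The function $\zeta$ has positive derivative $(z-1-\ln z)/(z-1)^2$, so $k\ge\zeta(e^{1/r})>\zeta(\tau)$ and Theorem \ref{thr} applies.
\end{proof}

\begin{remark}\label{where}
The hypothesis $k\ge\zeta(\tau)$ was used only for the terms with $s>1/\tau$ in Lemma \ref{large}. When it fails and $r$ is just below $r_{cr}$, the ratio $\E[X^2]/\E[X]^2$ tends to infinity \cite[Claim 5.3]{LXZ}. For $(2k-1)\alpha>1$, however, this is caused by rare instances in which some set of variables contains too many scopes. We can discard them. Restricting a second moment to typical instances is a standard device; see \cite{CP} for an example in random CSPs.
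\end{remark}

\begin{claim}\label{extra}
If $k\ge2$ and $(2k-1)\alpha>1$, then the conclusions of Theorems \ref{thr} and \ref{thp} hold without the hypotheses involving $\zeta$.
\end{claim}

\begin{proof}
By \eqref{first}, it suffices to show that $\Pr[X>0]\to1$ when $\theta<1$. Put $\gamma=\frac{1-\theta}{2\tau}$. Let $G$ be the event that every set $I$ of variables contains the scopes of at most $(|I|/n+\gamma)t$ constraints. Hoeffding's inequality \cite{H} states that a binomial variable with $t$ trials exceeds its mean by $\gamma t$ with probability at most $e^{-2\gamma^2t}$. The number of scopes inside $I$ is such a variable, with mean at most $t|I|/n$. Since $t/n\to\infty$, we get $\Pr[G]\ge1-2^ne^{-2\gamma^2t}\to1$.

Let $Y=X\mathbf 1_G$. The conditional expectation of $X$ given the scopes is always $d^n\tau^{-t}$, so $\E[Y]=\Pr[G]\,\E[X]$. Given the scopes, two assignments both satisfy a constraint with probability $\tau^{-1}$ if they agree on its scope, and with probability at most $\tau^{-2}$ otherwise. Thus, if they agree on exactly $S$ variables, the probability that $G$ holds and both are solutions is at most $\tau^{-2t}d^{\theta(s+\gamma)n}$. We use this bound for $s>1/\tau$, and the bound $\tau^{-2t}W(S)$ from the proof of Lemma \ref{pairs} for $s\le1/\tau$. This gives
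\[
\frac{\E[Y^2]}{\E[X]^2}\le\sum_{S\le n/\tau}B(S)W(S)+\sum_{S>n/\tau}\binom nS d^{(\theta\gamma-(1-\theta)s)n}.
\]
The first sum is at most $1+e\varepsilon+\frac{\rho}{1-\rho}$, by Lemma \ref{small} and the case $s\le1/\tau$ of Lemma \ref{large}, neither of which uses $k\ge\zeta(\tau)$. In the second sum $(1-\theta)s>2\gamma$, so that sum is at most $2^nd^{-\gamma n}=o(1)$. Hence $\Pr[X>0]\ge\Pr[Y>0]\ge\E[Y]^2/\E[Y^2]\ge1-o(1)$.
\end{proof}

\section{Conclusions}

In this paper, we proved the threshold theorem of Liu, Xu and Zhou from four short lemmas, each an explicit inequality. The role of each hypothesis can be read off the proof. The condition $\alpha>\frac1{2k-1}$ leaves room for a cut between $1/d$ and $n^{-1/(2k-1)}$. The condition $k\ge\frac{\tau\ln\tau}{\tau-1}$ enters through one application of Jensen's inequality, and can be dropped by discarding atypical choices of scopes.

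Our argument gives no lower bound on the threshold for $\alpha\le\frac1{2k-1}$. The question raised in \cite{LXZ}, whether the exact phase transition persists for such domains, is not settled here.

\end{document}
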